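# Separated Continuous Quadratic Programs: a Bound on the Number of Intervals Independent of the Horizon, the Discount Rate and All Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider separated continuous programs with constant matrices, discounting, and convex quadratic costs on both the states and the controls, without cross terms. The right hand sides and linear costs are polynomials, or exponential polynomials with real exponents. We show that every bounded feasible solution can be replaced by one which is no worse and has at most $N$ analytic pieces. The number $N$, which we do not compute, depends only on the dimension and on the order of the data. For undiscounted problems with linear data we also prove strong duality, under the quadratic form of Weiss's feasibility and boundedness assumption.

## 1. Introduction

Continuous linear programming goes back to Bellman [3], and its separated form (SCLP) to Anderson [2]. Pullan [7] proved that an SCLP with piecewise analytic data and a non-empty bounded feasible region has a piecewise analytic optimal solution.

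Weiss [15] studied SCLP with linear data. Under a feasibility and boundedness assumption, he showed that the problem and its symmetric dual have complementary slack solutions with piecewise constant controls, and he computed them by a simplex method. His bound on the number of intervals involves only the dimension, because the objective of an auxiliary Rates-LP decreases from one interval to the next, so that no basis occurs twice. Shindin and Weiss [12] extended the theory to impulse controls. Wang, Zhang and Yao [14] proved strong duality for conic constraints under Slater-type conditions.

For quadratic costs, the closest results that we know are Brunovský's synthesis for linear-quadratic problems with control constraints [4], and the switching theorems of Sussmann [13], Shen and Pang [11] and Shen [10]. They need regularity hypotheses, such as a definite control cost or a Lipschitz differential equation, and they count switches locally or on a given finite interval. Here we obtain the uniformity of the linear theory, with state constraints and singular costs allowed.

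We study the problem

$$
\text{SCQP}\qquad
\begin{aligned}
\max\ &\int_0^T e^{-\vartheta t}\big(\mathbf c(t)'u+\mathbf d(t)'x-\tfrac12u'Ru-\tfrac12x'Qx\big)\,dt\\
\text{s.t. }&\int_0^tGu(s)\,ds+Fx(t)=\mathbf a(t),\qquad Hu(t)=\mathbf b(t),\\
&u(t),\,x(t)\ge0 .
\end{aligned}\tag{1}
$$

The controls $u$ and states $x$ include the slacks. They are bounded and measurable, and the constraints hold almost everywhere (a.e.). The matrices are constant, $Q$ and $R$ are symmetric positive semidefinite, and $\vartheta$ is any real number.

Let $\mathcal E_n$ be the set of functions $\sum_\lambda P_\lambda(t)e^{\lambda t}$ with real $\lambda$, real polynomials $P_\lambda$, and order $\sum(1+\deg P_\lambda)\le n$. Problem (1) has *size $n$* if it has at most $n$ variables and $n$ equations, and all components of $\mathbf a,\mathbf b,\mathbf c,\mathbf d$ lie in $\mathcal E_n$. It has *linear data* if

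$$\vartheta=0,\quad \mathbf a=\alpha+at,\quad \mathbf b=b,\quad \mathbf c=\gamma+(T-t)c,\quad \mathbf d=d.$$

The problem of [15] has linear data and $Q=R=0$. A function is *$N$-piecewise* if its domain splits into at most $N$ intervals, on each of which every component agrees a.e. with a member of $\mathcal E_N$.

Our results need no non-degeneracy assumption.

- Every problem of size $n$ that has an optimal solution has an $N$-piecewise one, where $N$ depends only on $n$. It does not depend on $T$, on $\vartheta$, on the matrices, or on the coefficients and exponents of the data.
- For linear data, the strong duality theorem of [15] holds for all $Q,R$, under the corresponding feasibility and boundedness assumption.
- On an infinite horizon, $Qx$ and $Ru$ have at most $N$ pieces in total, along any locally bounded optimal solution.

Two known devices enter the proof of the bound. One is the frequency function of logarithmic convexity [1], which we correct in the manner of the control functions of [6]. The other is a scale invariant Lyapunov function, as in [16].

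Section 2 gives examples, and Section 3 states the results. Section 4 turns a penalized version of (1) into a gradient flow that switches among finitely many quadratic functions. Section 5 bounds the number of switches. Section 6 removes the penalties, and Section 7 verifies strong duality. Section 8 discusses limitations, and the Appendix proves one elementary lemma.

## 2. Two simple examples

First, maximize $\int_0^4(4x-\frac12x^2-u)\,dt$ subject to $x(t)=2t-\int_0^tu$ and $0\le u\le1$. The marginal value of $u(t)$ is $-1+\int_t^4(x-4)$, which is concave in $t$. Take $u=1$ between $t_1=(2+\sqrt7)/3$ and $t_2=6-\sqrt7$, and $u=0$ elsewhere. The marginal value vanishes at $t_1$ and $t_2$, so this control is optimal. The first and last intervals use the same basis. Thus the counting argument of [15] fails for quadratic costs.

Second, minimize $\frac12\int_0^T(x^2+\varepsilon^2u^2)\,dt$ subject to $x(t)=\alpha-\int_0^tu$ and $0\le u\le1$, where $\alpha\tanh(T/\varepsilon)>\varepsilon>0$. The optimal control is $u=\min\{1,\varepsilon^{-2}\int_t^Tx\}$. It equals 1 on a first interval, after which $x$ is a multiple of $\cosh((T-t)/\varepsilon)$. There are two intervals, however large $T/\varepsilon$ is.

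In the second example put $\xi=x$ and $\eta=-\varepsilon u$. The pair $(\xi,\eta)$ follows the gradient of $V_1=-\xi$ and then the gradient of $V_2=\xi\eta/\varepsilon$, and $V_1=V_2$ at the switch. Our proof exploits this structure.

## 3. Theory

### 3.1. Duality

In this subsection the data are linear. Write $Q=P'P$ and $R=S'S$, where $P$ and $S$ have independent rows. We use the standard quadratic dual (compare [9]), written in primal time:

$$
\text{SCQP}^*\qquad
\begin{aligned}
\min\ &\int_0^T\big((\alpha+at)'\pi+b'r+\tfrac12|\xi|^2+\tfrac12|\eta|^2\big)\,dt\\
\text{s.t. }&\int_t^TG'\pi(s)\,ds+H'r+S'\eta-q=\gamma+(T-t)c,\\
&F'\pi+P'\xi-p=d,\qquad p,q\ge0 .
\end{aligned}\tag{2}
$$

**Proposition 1 (Weak duality).** For feasible solutions, the dual objective minus the primal objective equals

$$\int_0^T\big(p'x+q'u+\tfrac12|\xi-Px|^2+\tfrac12|\eta-Su|^2\big)\,dt\ \ge 0.$$

*Proof.* Substitute the primal constraints for $\alpha+at$ and $b$, exchange the order of integration, and substitute the dual constraints. ∎

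We call a feasible pair *complementary slack* if this integral vanishes. Both solutions are then optimal.

**Assumption 1 (Feasibility and boundedness).**

(i) There are $x^0,p^0,u^N,q^N\ge0$ and $\pi^0,r^N$ such that

$$Fx^0=\alpha,\qquad F'\pi^0+Qx^0-p^0=d,\qquad p^{0\prime}x^0=0,$$
$$Hu^N=b,\qquad H'r^N+Ru^N-q^N=\gamma,\qquad q^{N\prime}u^N=0 .$$

(ii) For these vectors there are $v^*\ge0$, $r^*$ and $e^*$ such that $Gu^N+Fv^*=a$ and $G'\pi^0+H'r^*+S'e^*\ge c$.

For $Q=R=0$ this is Assumption 1 of [15]: the Boundary-LPs are solvable and the two Rates-LPs named there are feasible.

**Theorem 1 (Strong duality).** Let (1) have size $n$ and linear data, and let Assumption 1 hold. For every finite $T$, problems (1) and (2) have complementary slack solutions which are $N$-piecewise, with $x$ and $q$ continuous. Here $N$ depends only on $n$.

If $R=0$, we can take $u$ piecewise constant and $x$ piecewise linear. If $Q=0$, the same holds for $p$ and $q$.

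The case $Q=R=0$ is Theorem 1 of [15].

### 3.2. Structure of solutions

We return to general data and drop Assumption 1.

**Theorem 2 (Structure theorem).** For every $n$ there is an $N$ with the following property. Let (1) have size $n$, with $T$ finite, and let $(u^\circ,x^\circ)$ be a bounded feasible solution. Then there is an $N$-piecewise feasible solution $(u,x)$ whose objective value is at least as large, and for which $\int_0^Tu=\int_0^Tu^\circ$.

**Corollary 1 (Infinite horizon).** Let $(u,x)$ be locally bounded and feasible on $[0,\infty)$, for data of size $n$. Suppose that it cannot be improved on any $[0,T]$ while keeping $\int_0^Tu$ fixed. Then $Qx$ and $Ru$ are $N$-piecewise on $[0,\infty)$, with $N$ depending only on $n$.

*Proof.* On $[0,T]$ take the replacement given by Theorem 2. If it had different $Qx$ or $Ru$, the average of the two solutions would be strictly better than $(u,x)$. So the number of breakpoints of $(Qx,Ru)$ in $(0,T)$, and the order of its pieces, are bounded independently of $T$. ∎

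**Corollary 2 (Finite reduction).** For each $n$, the value of problem (1), as a function of all its numerical data including $T$, is definable in the real exponential field.

*Proof.* By Theorem 2 it suffices to optimize over $N$-piecewise solutions. These are described by boundedly many breakpoints, exponents and coefficients, and all the integrals are elementary. ∎

## 4. A simplified version

### 4.1. Switched gradient paths

**Theorem 3.** For every $k$ there is an $N$ with the following property. Consider at most $k$ functions

$$V_j(t,\omega)=\tfrac12\omega'A_j\omega+f_j(t)'\omega+h_j(t)$$

of a vector $\omega$ of dimension at most $k$. Suppose that each $A_j$ is symmetric, and that $h_j$ and the components of $f_j$ lie in $\mathcal E_k$. Let $\omega(t)$ and $V(t)$ be Lipschitz functions on a compact interval, such that for a.e. $t$ there is a *mode* $j=j(t)$ with

$$\dot\omega=\nabla_\omega V_j(t,\omega),\qquad V=V_j(t,\omega).\tag{3}$$

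Then the interval splits into at most $N$ *arcs*, that is, intervals on which $\dot\omega=\nabla_\omega V_j(t,\omega)$ for a single $j$.

The proof is in Section 5. We shall often use the fact that if two Lipschitz functions agree on a set, then their derivatives agree a.e. on that set.

### 4.2. The penalized problem

Fix a feasible $(u^\circ,x^\circ)$ with all components at most $\Lambda$. Consider $z=(U,x)\in H^1[0,T]$ with $U(0)=0$, and put $u=\dot U$. Let $\mathrm{viol}(t)^2$ be the sum of the squared violations of

$$GU+Fx=\mathbf a,\qquad Hu=\mathbf b,\qquad 0\le u,x\le\Lambda .$$

Write obj for the objective of (1). For $\epsilon,\delta>0$ we minimize

$$J(z)=-\mathrm{obj}(u,x)+\frac1\epsilon\Big|U(T)-\int_0^Tu^\circ\Big|^2+\int_0^Te^{-\vartheta t}\Big(\frac{\mathrm{viol}^2}{2\epsilon}+\frac\delta2\big(|z|^2+|\dot z|^2\big)\Big)dt.$$

This functional is continuous and strongly convex, so it has a unique minimizer.

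**Proposition 2.** The minimizing $(u,x)$ is $N$-piecewise, with $N$ depending only on $n$.

*Proof.* Absorb the linear costs into the $\delta$ terms by completing squares. Up to a function of $t$, the whole integrand becomes $\frac12e^{-\vartheta t}(|\xi|^2+|\eta|^2)$, where

$$\xi=\Phi(\mathcal Pz-\mathbf f(t)),\qquad \eta=\Psi(\mathcal S\dot z-\mathbf g(t)).$$

These vectors have $O(n)$ components, and the components of $\mathbf f,\mathbf g$ lie in $\mathcal E_n$. The maps $\Phi,\Psi$ replace certain components by their positive parts. Each of $\mathcal P,\mathcal S$ contains a block $\sqrt\delta I$ whose components are not replaced.

The Euler–Lagrange equation is

$$\tfrac{d}{dt}\mathcal S'\eta=\vartheta\mathcal S'\eta+\mathcal P'\xi .$$

Hence $\mathcal S'\eta$ is Lipschitz. The map $v\mapsto\mathcal S'\Psi(\mathcal Sv-\mathbf g(t))$ is strongly monotone, and Lipschitz in $t$. Therefore $\dot z$ is Lipschitz, and so are

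$$\omega=(\xi,\eta),\qquad V=\xi'(\mathcal P\dot z-\dot{\mathbf f})+\tfrac\vartheta2|\eta|^2 .$$

At each time $\xi=D_1(\mathcal Pz-\mathbf f)$ and $\eta=D_2(\mathcal S\dot z-\mathbf g)$, for diagonal 0–1 matrices $D_1,D_2$ which retain the blocks $\sqrt\delta I$. We take $(D_1,D_2)$ as the mode. The matrix $B=D_2\mathcal S$ has independent columns. With $B^+$ its pseudoinverse, put

$$\Pi=BB^+,\qquad E=D_1\mathcal PB^+,\qquad h(t)=-(I-\Pi)D_2\mathbf g(t).$$

In this mode $\dot z=B^+(\eta+\mathbf g)$ and $(I-\Pi)\eta=h$. The Euler–Lagrange equation determines $\Pi\dot\eta$. Thus, a.e. in this mode,

$$\dot\xi=E(\eta+\mathbf g)-D_1\dot{\mathbf f},\qquad \dot\eta=E'\xi+\vartheta\Pi\eta+\dot h .$$

This is the gradient flow of

$$\xi'\big(E(\eta+\mathbf g)-D_1\dot{\mathbf f}\big)+\tfrac\vartheta2\big(\eta'\Pi\eta+|h|^2\big)+\dot h'(\eta-h).$$

In this mode the function equals $V$, because $\eta-h=\Pi\eta$ is orthogonal to $h$ and $\dot h$.

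So Theorem 3 applies, with $k$ depending only on $n$. Symmetric matrices have real eigenvalues, so on each arc the components of $\omega$ are real exponential polynomials of bounded order. The blocks $\sqrt\delta I$ give the same conclusion for $z$ and $\dot z$. ∎

## 5. Bounding the number of intervals

We prove Theorem 3 by contradiction. The notation of this section is local to it.

The plan is to attach one exact trajectory to each mode. We then show that the path is close to the trajectories of a smaller and smaller set of modes. When this set cannot be reduced further, we reach a contradiction.

### 5.1. Windows and gauges

Suppose a path has no $L$ disjoint compact non-arcs. Then $L-1$ points meet all its compact non-arcs, by Gallai's theorem for intervals and compactness. The intervals between these points are increasing unions of arcs, and hence are arcs. So if Theorem 3 fails for some $k$, there is a sequence of examples whose number of disjoint non-arcs tends to infinity.

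We use the following fact.

> **(G)** Every large enough finite set of reals contains a monotone sequence $x_0,x_1,\dots$ of any prescribed length, with $|x_{l+1}-x_0|\ge2|x_l-x_0|$.

To prove it, color each triple by which of its two gaps is larger, and apply Ramsey's theorem.

Apply (G) to points that separate the non-arcs, and thin the resulting sequence. The hypotheses are invariant under translation of time, and under reversal of time together with a change of sign of $V$ and all $V_j$. We may therefore assume that each example has times $0<t_1<\dots<t_L$ such that

$$L\to\infty,\qquad \min_l t_{l+1}/t_l\to\infty,$$

and no *block* $[t_l,t_{l+1}]$ is an arc.

A *window* $[t_-,t_+]$ is a run of consecutive blocks in each example, whose number tends to infinity. To *shrink* is to pass to a subsequence of examples and a smaller window. By shrinking we can avoid any bounded number of blocks. We can also make the oscillation of a bounded monotone function tend to zero. We shall shrink only finitely often.

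All limits, and the symbols $O$ and $o$, refer to the sequence of examples and are uniform over the window. The letters $c,C$ denote positive constants that do not depend on the example. Put $s=\log t$ and $\partial=d/ds$.

A function is *negligible* if its size is at most

$$o(1)\big[(t_-/t)^c+(t/t_+)^c\big]$$

for some $c>0$. Sums and positive powers of negligible functions are negligible, and their integrals with respect to $s$ are $o(1)$. A bound with $O(1)$ in place of $o(1)$ becomes negligible when the two end blocks are dropped. We write $\eta$ for a non-negative negligible function, which may change from line to line.

A function is *steady* if it is a constant plus a function that is negligible together with its first two $\partial$-derivatives. The constant may depend on the example but must be $O(1)$.

A *gauge* is a function $\rho=bt^me^{\lambda t}$. The factor $b>0$ and the rate $\lambda$ may depend on the example. The power $m\in\{0,\frac12,1,\dots\}$ is fixed.

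**Lemma 1.** Each of the following holds after shrinking.

(a) Two given rates $\lambda,\lambda'$ are either *close*, meaning that $t|\lambda-\lambda'|$ is negligible, or *far*, meaning that $t|\lambda-\lambda'|\to\infty$.

(b) For two given gauges, one of the ratios $\rho'/\rho$ and $\rho/\rho'$ is steady. Its constant is 0 if the rates are far or the powers differ. If $\rho'=o(\rho)$, then $(1+t|\lambda-\lambda'|)^2\rho'/\rho=o(1)$.

(c) If $\varphi\not\equiv0$ is a vector of real exponential polynomials of bounded order, there is a gauge $\rho$ of integer power such that $\varphi/\rho$ is steady, with a constant of norm 1.

The proof is in the Appendix. We apply (a) to all eigenvalues of the $A_j$ and all rates that we introduce.

### 5.2. Reference curves

For each mode $j$ fix an orthonormal eigenbasis of $A_j$. We choose a solution $\omega^j$ of $\dot\omega^j=\nabla V_j(t,\omega^j)$ so that $X_j=\omega-\omega^j$ has the following property.

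> **(R)** For each basis vector $e$, with eigenvalue $\mu$, the numbers $\exp(-\mu t_l)\,e\cdot X_j(t_l)$ either all vanish, or are non-zero with any two differing by a factor of at least 2.

To arrange this, start from any solution. Either many of the numbers are equal, or many are distinct and (G) applies. After thinning the $t_l$ we obtain (R) by subtracting one constant from all the numbers. This amounts to adding a multiple of $\exp(\mu t)e$ to $\omega^j$. We do this for all $j$ and $e$ before any shrinking.

Define

$$g_j=V-V_j(t,\omega^j)-\dot\omega^j\cdot X_j,\qquad d_{ij}=\omega^j-\omega^i,$$
$$B_{ij}=V_j(t,\omega^j)-V_i(t,\omega^i)-\tfrac12(\dot\omega^i+\dot\omega^j)\cdot d_{ij}.$$

The functions $d_{ij}$ and $B_{ij}$ are real exponential polynomials of bounded order. In a gauge $\rho$ with rate $\lambda$ and power $m$, put

$$y_j=\frac{X_j}\rho,\qquad Z_j=\frac{tg_j-\frac12(\lambda t+m)|X_j|^2}{\rho^2},\qquad \hat d_{ij}=\frac{d_{ij}}\rho,\qquad \hat B_{ij}=\frac{tB_{ij}}{\rho^2}.$$

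In mode $j$, (3) gives $g_j=\frac12X_j\cdot A_jX_j$ and $\dot X_j=A_jX_j$. Let $L_j=t(A_j-\lambda)-m$. Since $A_j$ is symmetric, we have a.e. in mode $j$

$$\partial y_j=L_jy_j,\qquad Z_j=\tfrac12y_j\cdot\partial y_j,\qquad \partial Z_j=|\partial y_j|^2+Z_j+\tfrac m2|y_j|^2.\tag{4}$$

The definitions give, at all times,

$$y_i=y_j+\hat d_{ij},\qquad Z_i=Z_j+\partial\hat d_{ij}\cdot\big(y_j+\tfrac12\hat d_{ij}\big)+\hat B_{ij}.\tag{5}$$

Replacing the gauge $\rho$ by $\rho/\varphi$ has the effect

$$(y_j,Z_j)\ \mapsto\ \Big(\varphi y_j,\ \varphi^2\big(Z_j+\tfrac12(\partial\log\varphi)|y_j|^2\big)\Big).\tag{6}$$

### 5.3. Traps

**Definition 1.** Let $\mathcal C$ be a set of modes, $i\in\mathcal C$, and $\rho$ a gauge. A time is *inner* if $j(t)\in\mathcal C$, and *outer* otherwise. We call $(\mathcal C,i,\rho)$ a *trap* if, in the gauge $\rho$:

- (T1) $y_i=o(1)$ and $Z_i=o(1)$.
- (T2) $\hat d_{ij}=o(1)$ and $\hat B_{ij}=o(1)$ for all $j\in\mathcal C$.
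- (T3) $\partial Z_i\ge c(1+|\partial y_i|^2)$ at a.e. outer time.

**Proposition 3.** Let $(\mathcal C,i,\rho_1)$ be a trap. Let $\rho_2=o(\rho_1)$ be a gauge in which $\hat d_{ij}$ and $\hat B_{ij}$ are steady for all $j\in\mathcal C$, with convergent constants $\chi_j$ and $\beta_j$. If $\rho_2$ has power 0, assume that all $\beta_j=0$.

Then, after shrinking, there is $i'\in\mathcal C$ such that $(\mathcal C',i',\rho_2)$ is a trap, where

$$\mathcal C'=\{j\in\mathcal C:\lim(\chi_j,\beta_j)=\lim(\chi_{i'},\beta_{i'})\}.$$

*Proof of Theorem 3, given Proposition 3.* The set of all modes, with any $i$ and a large enough constant gauge in each example, is a trap. Consider any trap $(\mathcal C,i,\rho_1)$.

Suppose some $d_{ij}$ or $B_{ij}$ with $j\in\mathcal C$ is not identically zero. Lemma 1(c) gives a gauge for each non-zero $d_{ij}$. For each non-zero $B_{ij}$ it gives a gauge $\rho$, of power at least $\frac12$, for which $tB_{ij}/\rho^2$ is steady with constant $\pm1$. By Lemma 1(b), one of all these gauges, $\rho_2$, has steady ratios $\rho/\rho_2$ with the others.

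This gauge satisfies the hypotheses of Proposition 3, with $\rho_2=o(\rho_1)$ by (T2). Moreover $(\chi_i,\beta_i)=0$, while some $(\chi_j,\beta_j)$ has a non-zero limit. We therefore obtain a trap with fewer modes.

Repeating this, we reach a trap in which $d_{ij}$ and $B_{ij}$ vanish for all $j\in\mathcal C$. No block is an arc, so $X_i$ vanishes identically on no block. Choose $\rho_2$ to be so small a multiple of $\rho_1$ that $\max|X_i|/\rho_2\ge1$ on every block. Proposition 3 gives $X_i/\rho_2=o(1)$ on a window, which is a contradiction. ∎

It remains to prove Proposition 3.

### 5.4. Locating the rate of growth

Let $\lambda_1,m_1$ and $\lambda_2,m_2$ be the rates and powers of $\rho_1$ and $\rho_2$. Write $y,Z$ for $y_i,Z_i$ in the gauge $\rho_2$, and $p=\partial y$. Write $\bar y,\bar Z,\bar p$ for the same quantities in the gauge $\rho_1$. For a large constant $K$ define

$$\alpha=\sqrt{|y|^2+K^2},\qquad \sigma=\alpha+K,\qquad w=\frac{2Z}{\alpha\sigma},$$
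$$\nu=\lambda_2+\frac wt,\qquad E=\frac{|p-wy|+|w|}{\sigma}.$$

The function $\nu$ measures the exponential rate of growth of $X_i$. Let $\Sigma$ consist of $\lambda_1$, $\lambda_2$ and the eigenvalues of all the $A_j$. We shall prove that, a.e. after shrinking,

$$t^2\dot\nu=\partial w-w\ \ge\ c\big(E^2+t^2\operatorname{dist}(\nu,\Sigma)^2\big)-C.\tag{7}$$

*Step 1: inner times.* By (4) and (5), with constants independent of $K\ge1$,

$$2Z=y\cdot p+O(|p|+\alpha),\qquad \partial Z-Z=|p|^2+O(|p|+\alpha^2).$$

Since $\partial\alpha=y\cdot p/\alpha$, the first relation gives $w\sigma=\partial\alpha+O(|p|/\alpha+1)$. Put $\Theta=|p|^2-(\partial\alpha)^2\ge0$. Then

$$
\begin{aligned}
\alpha\sigma(\partial w-w)&=2(\partial Z-Z)-(2-K/\sigma)\,w\sigma\,\partial\alpha\\
&=(2-K/\sigma)\Theta+(K/\sigma)|p|^2+O(|p|^2/\alpha+\alpha^2).
\end{aligned}
$$

As $\sigma\le2\alpha$, we can fix $K$ so large that this is at least $\Theta+|p|^2/\alpha-C\alpha^2$. We also take $K\ge2|\hat d_{ij}|$ for all $j\in\mathcal C$.

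Now $|p-(\partial\alpha/\alpha)y|^2\le\Theta$, and both $w$ and $w\alpha-\partial\alpha$ are $O(|p|/\alpha+1)$. Hence $\sigma^2E^2\le C(\Theta+|p|^2/\alpha^2+1)$, and so $\partial w-w\ge cE^2-C$.

In mode $j\in\mathcal C$, (4) gives $|t(A_j-\nu)y_j|\le C\sigma(E+1)$. Also $t|\nu-\lambda_2|\le\sigma E$ and $\sigma\le C(1+|y_j|)$. Therefore $t\operatorname{dist}(\nu,\Sigma)\le C(E+1)$, and (7) holds at inner times.

*Step 2: a barrier.* Put $\phi=\rho_1/\rho_2$, $\ell=\partial\log\phi$, and

$$\kappa=K/\phi,\qquad\bar\alpha=\alpha/\phi,\qquad\bar\sigma=\sigma/\phi,\qquad \tau=(w-\ell)\bar\sigma .$$

By Lemma 1(b), $\kappa$, $\partial\kappa$ and $\partial^2\kappa$ are $o(1)$. By (T1), $\bar\sigma=o(1)$. From (6) we get $\bar\alpha\tau=2\bar Z+(\kappa+\bar\alpha)\partial\kappa$. Differentiating,

$$\bar\alpha\,\partial\tau=2\partial\bar Z-\tau\,\partial\bar\alpha+o(1+|\bar p|),\qquad |\partial\bar\alpha|\le|\bar p|+o(1).\tag{8}$$

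Let $c_1\le1$ be the constant in (T3), and put $\delta=c_1/10$. At outer times with $|\tau|\le2\delta$, (8) gives

$$\bar\alpha\,\partial\tau\ge c_1(1+|\bar p|^2).\tag{9}$$

At inner times use (4) and (5) in the gauge $\rho_1$. Since $|\bar y_j|\le\frac32\bar\alpha$ and $2\bar Z=\bar y_j\cdot\partial\bar y_j+o(\bar\alpha)$, we get

$$|\tau|\le\tfrac32|\bar p|+o(1),\qquad \partial\bar Z=|\bar p|^2+o(1+|\bar p|).$$

If $|\tau|\ge\delta$ at such a time, then $|\bar p|\ge\delta/2$, so $\partial\bar Z\ge c$, and (8) gives $\partial\tau>0$.

Thus $\partial\tau>0$ a.e. where $\delta\le|\tau|\le2\delta$, and $\partial\bar Z\ge c$ a.e. where $|\tau|\ge\delta$. If $\tau>\delta$ at some time, it stays so at all later times. If $\tau<-\delta$ at some time, it was so at all earlier times. At a time outside the end blocks, either event would force $\partial\bar Z\ge c$ on a whole block, contrary to (T1). After dropping the end blocks we therefore have $|\tau|\le\delta$.

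*Step 3: outer times.* We have $w=\ell+\tau/\bar\sigma$ and $\partial\ell-\ell=O(1)$. By (9),

$$\bar\sigma^2(\partial w-w)=\bar\sigma\,\partial\tau-\tau\,\partial\bar\sigma-\tau\bar\sigma+O(\bar\sigma^2)\ge c(1+|\bar p|^2).$$

Also $p-wy=\phi(\bar p-\tau\bar y/\bar\sigma)$ and $w=O(\phi)$. So $E\le C(1+|\bar p|)/\bar\sigma$. Finally $t|\nu-\lambda_1|\le C/\bar\sigma$. This proves (7).

*Step 4: the rate settles.* For $\lambda\in\Sigma$ put $f=t(\nu-\lambda)$, so that $\partial f=f+t^2\dot\nu$. Let $H$ be a large constant. Where $H\le|f|\le2H$ we have $t\operatorname{dist}(\nu,\Sigma)=|f|-o(1)$, by Lemma 1(a), and (7) gives $\partial f>0$. Hence $f$ crosses each of the levels $\pm\frac32H$ at most once. After shrinking, either one of these functions $f$ is bounded, or $t\operatorname{dist}(\nu,\Sigma)\ge H$ throughout.

In the second case $\dot\nu\ge\frac c2\operatorname{dist}(\nu,\Sigma)^2$, with $c$ as in (7). So $\nu$ is monotone, and after shrinking its nearest point $\lambda\in\Sigma$ does not change. Then $-1/(\nu-\lambda)$ has derivative at least $c/2$ and absolute value at most $t/H$. On an interval $[t,2t]$ this is impossible if $H>6/c$. We conclude that

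$$\nu=\lambda+O(1/t)\quad\text{for some }\lambda\in\Sigma.\tag{10}$$

If $\lambda$ is close to $\lambda_2$, we take $\lambda=\lambda_2$. Then $w=O(1)$ and $Z=O(\sigma^2)$.

Suppose instead that $\lambda$ is far from $\lambda_2$. By (7) and (10), $\int E^2ds=O(1)$ over intervals of unit length in $s$. Direct computation gives $\partial\log\sigma=w+O(E)$. So $\sigma e^{-(\lambda-\lambda_2)t}$ changes by a bounded factor on $[t/2,2t]$. Since $\sigma\ge1$, we obtain $\sigma\ge c\,e^{|\lambda-\lambda_2|t/2}$ after shrinking. In particular,

$$(1+t|\lambda-\lambda_2|)^2/\sigma\ \text{ is negligible}.\tag{11}$$

### 5.5. Finding the next trap

We first transfer (T3) to any gauge $\rho_0$ with the rate $\lambda$ of (10). Use tildes for quantities in this gauge, and put $\phi_0=\rho_1/\rho_0$ and $\ell_0=\partial\log\phi_0$. From (10) and $|\tau|\le\delta$ we have $|\ell_0|\bar\sigma\le\delta+o(1)$. By (6),

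$$\partial\tilde Z=2\ell_0\tilde Z+\phi_0^2\big(\partial\bar Z+\tfrac12(\partial\ell_0)|\bar y|^2+\ell_0\,\bar y\cdot\bar p\big),\qquad \partial\tilde y=\phi_0(\bar p+\ell_0\bar y).$$

Hence, provided that $\tilde Z=O(\phi_0^2\bar\sigma^2)$,

$$\partial\tilde Z\ge c\big(\phi_0^2+|\partial\tilde y|^2\big)\quad\text{at a.e. outer time}.\tag{12}$$

There are three cases.

*Case A: $\lambda=\lambda_2$ and $m_2\ge\frac12$.* In mode $j\in\mathcal C$, (4) gives $\partial Z_j\ge c(|\partial y_j|^2+|y_j|^2)$. By (5) and steadiness,

$$\partial Z\ge c\big(|p|^2+|y-\chi_j|^2+|Z-\beta_j|\big)-\eta.\tag{13}$$

At outer times (12) applies with $\rho_0=\rho_2$, and it implies (13) with $j=i$. So $Z+\int\eta\,ds$ is non-decreasing. After shrinking, either $Z=O(1)$, or $|Z|\ge1+2\max|\beta_j|$ throughout.

In the second event $\partial Z\ge c|Z|$, so $1/Z$ is negligible after shrinking. Since $Z=O(\sigma^2)$, condition (11) holds, and we pass to Case C.

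In the first event we shrink so that $Z$ has oscillation $o(1)$. Integrating (13),

$$\int\Big(|p|^2+\min_{j\in\mathcal C}\big(|y-\chi_j|^2+|Z-\beta_j|\big)\Big)ds=o(1).$$

On each interval of unit length in $s$, the pair $(y,Z)$ is therefore within $o(1)$ of one of the points $(\chi_j,\beta_j)$. These have finitely many limits, and $(y,Z)$ is continuous. So, along a subsequence, for a single $i'\in\mathcal C$,

$$y=\chi_{i'}+o(1),\qquad Z=\beta_{i'}+o(1).\tag{14}$$

By (12) and (13) we then have

$$\partial Z\ge c(1+|p|^2)\quad\text{a.e. where }j(t)\notin\mathcal C'.\tag{15}$$

*Case B: $\lambda=\lambda_2$ and $m_2=0$.* Take $\rho_0=\rho_2$ and $S=\sqrt{1+|\tilde y|^2}$.

*Case C: condition (11) holds.* Take $\rho_0=e^{\lambda t}$ and $S=|\tilde y|$.

We treat Cases B and C together. In both, $S$ is comparable to $\phi_0\bar\sigma=o(\phi_0)$, and $W=\tilde Z/S^2$ is bounded. In Case C the last claim follows from (6), (10) and (11), since

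$$2W=w(1+O(1/\sigma))+m_2-t(\lambda-\lambda_2).$$

For $j\in\mathcal C$, in the gauge $\rho_0$, we have $\hat d_{ij}=O(S)$, and the functions

$$\partial\hat d_{ij}/S,\qquad\partial^2\hat d_{ij}/S,\qquad\hat B_{ij}/S^2,\qquad\partial\hat B_{ij}/S^2$$

are negligible. This uses $\beta_j=0$ in Case B and (11) in Case C. In Case C, $\hat d_{ij}/S$ is also negligible.

Each eigenvalue of $L_j=t(A_j-\lambda)$ is negligible or tends to infinity in absolute value. Hence $|\tilde y_j\cdot L_j\tilde y_j|\le o(1)|L_j\tilde y_j|^2+\eta|\tilde y_j|^2$. At inner times, (4) and (5) now give

$$|\tilde Z|\le o(1)|\partial\tilde y|^2+\eta S^2,\qquad \partial\tilde Z\ge\tfrac12|\partial\tilde y|^2-\eta S^2.\tag{16}$$

Together with (12), this shows that a.e.

$$\partial\tilde Z\ge c|\partial\tilde y|^2+H|\tilde Z|-\eta S^2,$$

where the constant $H$ may be as large as we like and $c$ does not depend on it. Since $W$ is bounded and $|\partial S|\le|\partial\tilde y|$, it follows that

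$$\partial W\ge c|\partial\tilde y|^2/S^2+|W|-\eta.\tag{17}$$

Integrate $\partial W\ge W-\eta$ up to the right end of the window, and $\partial W\ge-W-\eta$ from its left end. This shows that $W$ is negligible after shrinking. By (17), the integral of $|\partial\tilde y|^2/S^2$ over $[s,s+1]$ is then negligible as a function of $s$. Applying the Cauchy–Schwarz inequality and summing over unit intervals, we get

$$\int|\partial\tilde y|/S\ ds=o(1).\tag{18}$$

So $S=S_*(1+o(1))$, where $S_*$ does not depend on $t$. Along a subsequence, each $\tilde y_j/S_*$ with $j\in\mathcal C$ converges uniformly to a constant vector $\xi_j$.

By (R), $\tilde y_j/S_*$ has component $o(1)$ along every basis vector of $A_j$ whose eigenvalue is close to $\lambda$. Otherwise two of the numbers in (R) would have a ratio tending to 1. Consequently

$$\xi_j\ne0\quad\Longrightarrow\quad|L_j\tilde y_j|/S_*\to\infty.\tag{19}$$

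The outer times have $s$-measure $o(1)$, by (12), (16) and $\tilde Z=o(S_*^2)$. So (18) yields an inner time at which $|\partial\tilde y|=o(S_*)$. Along a subsequence its mode is a fixed $i'$, and (4) and (19) give $\xi_{i'}=0$.

In Case C all the $\xi_j$ have norm 1, so this case cannot occur. In Case B, $\xi_{i'}=0$ gives $S_*=O(1)$ and (14). For $j\in\mathcal C\setminus\mathcal C'$ we have $\xi_j\ne0$, so (12), (16) and (19) give (15).

*Conclusion.* We have (14) and (15) in every case that can occur. By (5), $y_j$ and $Z_j$ are $o(1)$ for all $j\in\mathcal C'$, which gives (T1). For such $j$, both $\hat d_{i'j}=\hat d_{ij}-\hat d_{ii'}$ and its derivative are $o(1)$, so (5) for the pair $(i',j)$ gives (T2). Finally $\partial Z_{i'}=\partial Z+o(1+|p|)$ and $\partial y_{i'}=p+o(1)$, so (15) gives (T3). This proves Proposition 3. ∎

## 6. The problem with no assumptions

*Proof of Theorem 2.* Let $\epsilon\to0$. For each $\epsilon$ choose a smooth $x^\epsilon$ within $\epsilon$ of $x^\circ$ in $L^2$. Then choose $\delta$ so small that the $\delta$ term of $J$ at $(\int_0^tu^\circ,x^\epsilon)$ is at most $\epsilon$. This gives

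$$\limsup\ \min J\le-\mathrm{obj}(u^\circ,x^\circ).$$

We have $|u|+|x|\le C(1+\mathrm{viol})$, so $\mathrm{obj}(u,x)\le C(1+\|\mathrm{viol}\|_2)$. For the minimizers it follows that $\|\mathrm{viol}\|_2\to0$ and $U(T)\to\int_0^Tu^\circ$. A subsequence of the minimizing $(u,x)$ converges weakly in $L^2$. By convexity the limit is feasible and bounded by $\Lambda$, and its objective is at least $\mathrm{obj}(u^\circ,x^\circ)$. It also has the required integral.

By Proposition 2 the minimizers are $N$-piecewise, and we may assume that their breakpoints converge. On each piece, each component is annihilated by an operator

$$\prod_{l=1}^N\Big(\cos\theta_l\,\frac d{dt}-\sin\theta_l\Big).$$

We may assume that the angles converge. Inside each limit interval, the limit operator annihilates the limit function in the sense of distributions. That operator is non-zero and has at most $N$ roots, all of them real. Hence the limit is $N$-piecewise. ∎

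## 7. Verification of strong duality

**Proposition 4.** With linear data and Assumption 1, there is a bounded complementary slack pair in which $x,r,\eta,q$ are Lipschitz.

*Proof.* Put

$$M=\begin{pmatrix}G&F\\H&0\\S&0\end{pmatrix},\qquad \mathcal Q_0=\operatorname{diag}(0,Q),\qquad\mathcal R_0=\operatorname{diag}(0,0,I),$$

and $\beta=(a,b,Su^N)$, $\zeta=(c,d-Qx^0)$. Use the unknowns

$$z=\Big(\int_0^tu,\ x-x^0\Big),\qquad y=\Big(\int_t^T\pi,\ r-r^N,\ \eta-Su^N\Big),$$

with $\xi=Px$. By Assumption 1(i), it suffices to find Lipschitz $z,y,q$ and bounded $p$ such that

$$M\dot z=\beta+\mathcal R_0y,\qquad -M'\dot y=\zeta-\mathcal Q_0z+(-\dot q,p),\tag{20}$$

with $z(0)=0$, $y(T)=0$, $q(T)=q^N$, $u,x,p,q\ge0$ and $p'x=q'u=0$.

*Discretization.* Let $\Delta=T/L\le1$, $\mathcal Q=\mathcal Q_0+\Delta I$ and $\mathcal R=\mathcal R_0+\Delta I$. For vectors $v_k=(u_k,\dot x_k)$, $1\le k\le L$, put

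$$z_k=\Delta\sum_{l\le k}v_l,\qquad x_k=x^0+\Delta\sum_{l\le k}\dot x_l,\qquad y_k=\mathcal R^{-1}(Mv_k-\beta).$$

Maximize

$$\sum_k\big(\zeta'z_k-\tfrac12z_k'\mathcal Qz_k-q^{N\prime}u_k-\tfrac12y_k'\mathcal Ry_k\big)$$

subject to $u_k,x_k\ge0$. This quadratic program is feasible and strictly concave, so it has a solution, with multipliers $q_k,p_k\ge0$. Set $y_{L+1}=0$, $q_{L+1}=q^N$, and

$$w_k=(y_k-y_{k+1})/\Delta,\qquad\lambda_k=\big((q_k-q_{k+1})/\Delta,\ p_k\big).$$

Taking differences of the optimality conditions gives

$$Mv_k=\beta+\mathcal Ry_k,\qquad M'w_k=\zeta-\mathcal Qz_k+\lambda_k.\tag{21}$$

By Assumption 1, the first equation extends to $k=L+1$ with $v_{L+1}=(u^N,v^*)\ge0$. The second extends to $k=0$ with $z_0=0$, $w_0=(\pi^0,r^*,e^*)$, and a vector $\lambda_0\ge0$ whose second part is $p^0$. Complementarity gives, for componentwise products,

$$\lambda_k\circ v_k\le0\quad(1\le k\le L),\qquad \lambda_{k-1}\circ v_k\ge0\quad(1\le k\le L+1).\tag{22}$$

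For $1\le k\le L$, (21) gives

$$M'(w_{k-1}-w_k)=\Delta\mathcal Qv_k+\lambda_{k-1}-\lambda_k,\qquad M(v_k-v_{k+1})=\Delta\mathcal Rw_k.\tag{23}$$

*An energy bound.* This step is a discrete form of the monotonicity in [15, Corollary 4]. Let $\mathsf E=\Delta\sum_{k=1}^L(v_k'\mathcal Qv_k+w_k'\mathcal Rw_k)$. Multiply the equations (23) by $v_k$ and $w_k$, sum, and use (22):

$$\mathsf E\le w_0'Mv_1-w_L'Mv_{L+1}\le w_0'(\beta+\mathcal Ry_1)-(\zeta-\mathcal Qz_L)'v_{L+1}\le C(1+\sqrt{\mathsf E}).$$

Here $C$ does not depend on $L$. So $\mathsf E$, $\mathcal Qz_k$ and $\mathcal Ry_k$ are bounded uniformly in $k$ and $L$.

*Bounds on the rates.* For a fixed matrix $A$, every vector $v$ can be written as $\bar v+\hat v$, where $A\hat v=0$, each component of $\hat v$ lies between 0 and that of $v$, and $|\bar v|\le C_A|Av|$. To see this, decompose $(v,Av)$ conformally into elementary vectors of $\ker[A,-I]$, as in [8], and collect in $\hat v$ those whose second part is zero.

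Apply this to $v_k$ with $A=M$. By (22) and (23), $\hat v'\mathcal Qv_k\le0$, so $v_k'\mathcal Qv_k\le\bar v'\mathcal Q\bar v\le C$. Thus $\mathcal Q_0v_k$ is bounded. Apply it again, with $A$ formed by stacking $M$ and $\mathcal Q_0$. This time

$$0\ge\hat v'\mathcal Qv_k=\Delta\hat v'v_k\ge\Delta|\hat v|^2 .$$

So $v_k=\bar v$ is bounded.

Next apply it to $(w_k,\lambda_k)$ with $A=[M',-I]$. The kernel part $(\hat w,M'\hat w)$ satisfies $\hat w'\mathcal Rw_k\le0$, by (22) and (23). The same two steps, with $\mathcal R_0$ in place of $\mathcal Q_0$, bound $w_k$ and $\lambda_k$.

Now let $L\to\infty$. Along a subsequence, the interpolants of $z_k,y_k,q_k$ converge uniformly to Lipschitz functions, and those of $u_k,p_k$ converge weak-*. The equations (21), the signs and the complementarity conditions pass to the limit, which solves (20). ∎

*Proof of Theorem 1.* Take the pair given by Proposition 4. Add to (1) controls $v$ and constraints $x(t)-\int_0^tv=x^0$. Treat $r,\eta,q$ in (2) in the same way, in reversed time. After splitting the free variables, both problems have the form (1), with size $O(n)$ and a bounded optimal solution. The dual has controls $\pi,\xi,p$, besides the added ones, and states $r,\eta,q$.

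Theorem 2 gives $N$-piecewise optimal solutions of both problems, with continuous states. Their values are equal, so they are complementary slack. We pass to a common partition.

On a piece all the functions are analytic. So one member of each pair $(x_k,p_k)$, and of each pair $(u_j,q_j)$, vanishes identically there.

Suppose $R=0$. Then $M\ddot z=0$. Multiplying the second equation of (20) at time $s$ by $\ddot z(t)$ gives

$$(\zeta-\mathcal Q_0z(s))'\ddot z(t)=0$$

for all $s,t$ in the piece. Differentiate twice in $s$ and set $s=t$. We obtain $\mathcal Q_0\ddot z=0$, and then $\zeta'\ddot z=0$. Up to a constant, the primal objective is $\gamma'\int_0^Tu+\int_0^T(\zeta'z-\frac12z'\mathcal Q_0z)$. So replacing $z$ by its linear interpolant on each piece preserves both feasibility and the objective.

If $Q=0$, the symmetric calculation gives $(\beta+\mathcal R_0y(s))'\ddot y(t)=0$, and we interpolate $y$ and $q$ linearly. ∎

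## 8. Concluding remarks

Our proof gives no value for $N$, and we do not give a simplex method for SCQP. Theorem 1 is proved only for undiscounted problems with linear data, and impulse controls are not treated.

Two restrictions in Theorem 2 cannot be removed. The exponents must be real, since maximizing $\int_0^Tu\sin t\,dt$ with $0\le u\le1$ needs about $T/\pi$ intervals. The constraints must be separated, since Fuller's problem [5] has linear dynamics, a quadratic state cost and infinitely many switches.

## Appendix: Completion of proofs

*Proof of Lemma 1.* (a) Shrink so that at least one whole block separates the window from the point $1/|\lambda-\lambda'|$.

(b) If the rates are close and the powers equal, the ratio is a constant times $e^{(\lambda'-\lambda)t}$. We choose the order in which the constant is at most 1.

Otherwise the ratio is monotone, so after shrinking and choosing the order it is at most 1. Now drop the end blocks. If the rates are close, the $\partial$-derivative of the logarithm of the ratio is bounded, and is at least $\frac14$ in absolute value. If they are far, the ratio is at most $e^{-t|\lambda-\lambda'|/4}$. In both cases the ratio remains negligible after multiplication by $(1+t|\lambda-\lambda'|)^2$. All the assertions follow.

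(c) Use (a) to group the exponents into classes of close ones. Then $\varphi=\sum e^{\lambda t}\varphi_\lambda$, with one $\lambda$ from each class. Each $\varphi_\lambda$ is annihilated by a monic operator of bounded order $D$, whose roots have absolute value at most $\kappa$, where $\kappa t$ is negligible.

For $l<D$, consider the solution whose Taylor polynomial of degree $D-1$ is $t^l$, and write it as $t^l(1+\theta_l)$. Rescaling time by $\kappa$ shows that $\theta_l$ is a power series in $\kappa t$, with bounded coefficients and no constant term. So $1+\theta_l$ is steady with constant 1.

Thus $\varphi$ is a sum of boundedly many terms, each the product of a gauge, a unit vector and a factor $1+\theta_l$. Any two of these gauges have far rates or different powers. By (b) one of them dominates, and the ratios of the others to it are steady with constant 0. ∎

## References

1. Agmon, S., Nirenberg, L.: Properties of solutions of ordinary differential equations in Banach space. Comm. Pure Appl. Math. 16 (1963).
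2. Anderson, E.J.: A new continuous model for job-shop scheduling. Int. J. Syst. Sci. 12 (1981).
3. Bellman, R.: Bottleneck problems and dynamic programming. Proc. Natl. Acad. Sci. USA 39 (1953).
4. Brunovský, P.: Regular synthesis for the linear-quadratic optimal control problem with linear control constraints. J. Differential Equations 38 (1980).
5. Fuller, A.T.: Study of an optimum non-linear control system. J. Electronics and Control 15 (1963).
6. Kurdyka, K., Mostowski, T., Parusiński, A.: Proof of the gradient conjecture of R. Thom. Ann. of Math. 152 (2000).
7. Pullan, M.C.: Forms of optimal solutions for separated continuous linear programs. SIAM J. Control Optim. 33 (1995).
8. Rockafellar, R.T.: The elementary vectors of a subspace of $R^N$. In: Combinatorial Mathematics and its Applications. Univ. of North Carolina Press (1969).
9. Rockafellar, R.T.: Linear-quadratic programming and optimal control. SIAM J. Control Optim. 25 (1987).
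10. Shen, J.: Robust non-Zenoness of piecewise affine systems with applications to linear complementarity systems. SIAM J. Optim. 24 (2014).
11. Shen, J., Pang, J.-S.: Linear complementarity systems: Zeno states. SIAM J. Control Optim. 44 (2005).
12. Shindin, E., Weiss, G.: A simplex-type algorithm for continuous linear programs with constant coefficients. arXiv:1705.04959. See also arXiv:1403.0112 and arXiv:1403.2186.
13. Sussmann, H.J.: Bounds on the number of switchings for trajectories of piecewise analytic vector fields. J. Differential Equations 43 (1982).
14. Wang, X., Zhang, S., Yao, D.D.: Separated continuous conic programming: strong duality and an approximation algorithm. SIAM J. Control Optim. 48 (2009).
15. Weiss, Gideon: A simplex based algorithm to solve separated continuous linear programs. Math. Program. 115 (2008).
16. Weiss, Georg S.: A homogeneity improvement approach to the obstacle problem. Invent. Math. 138 (1999).
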